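# A short proof of the statistical thresholds for the planted $k$-densest sub-hypergraph problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the recovery of $k$ planted nodes in a $d$-uniform hypergraph with Gaussian weights. Corinzia, Penna, Szpankowski and Buhmann bounded the information-theoretic threshold of this problem from above and below, using three separate arguments. We derive all their bounds from one elementary inequality on the maximum of Gaussian variables, whose proof takes a line. The inequality holds under arbitrary dependence, so the correlations between competing solutions never have to be estimated. The resulting bounds hold for every $d$, and their constants are at least as good as the original ones.

## I. Introduction

Many inference problems ask for a small structure hidden in a large noisy observation. The candidate structures overlap, so their likelihoods are dependent, and much of the work in locating a recovery threshold often goes into controlling this dependence.

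The planted $k$-densest sub-hypergraph problem [1], [2] is an example. Each $d$-subset of $p$ nodes carries a Gaussian weight, and the mean is raised by $\beta$ on the $d$-subsets of a hidden set of $k$ nodes. The question is how large $\beta$ must be for the hidden set, or a prescribed part of it, to be found.

The main result of Corinzia, Penna, Szpankowski and Buhmann [1] places the *information-theoretic* threshold between two constants on the scale of a normalized signal-to-noise ratio (snr) $\gamma$. It consists of one upper bound and two lower bounds [1, Theorems 1–3]. This paper gives a short proof of all three. The message-passing threshold in [1] is presented there as a heuristic claim and is not treated here.

### A. Contribution

(i) We prove an upper bound (Theorem 1) and a lower bound (Theorem 2) that contain the three theorems of [1]. Each follows from one application of Lemma 1. The largest saving is in the lower bound. The proof in [1] shows that the best wrong solution is *heavy*, which requires many nearly independent solutions. After a change of measure, it suffices to show that in pure noise the best solution is *light*, and this requires no independence.

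(ii) As a by-product, the same estimates and a one-node exchange close the gap between the two bounds for exact recovery (Theorem 3). This is not needed for (i).

### B. Related Work

The closest work is [1], which improves the earlier bounds of [2]. Its lower bounds restrict the problem to a greedily constructed family of weakly overlapping solutions. They then apply either a lower-tail theorem of Lopes [3] for dependent Gaussian maxima or a generalized Fano inequality. Its upper bound groups the wrong solutions by their intersection with the planted one. We keep that grouping and the edge count (7) below. We know of no other proof that covers all the values of $d$ and all the recovery levels allowed in [1].

Sharp recovery conditions were found for Gaussian submatrices by Butucea, Ingster and Suslina [4], and for $d=2$ by Hajek, Wu and Xu [5]. Yuan and Shang [6] give such conditions for uniform hypergraphs, so we claim no priority for the location of the threshold in Theorem 3 at fixed $d$. For sparse tensor-PCA, Niles-Weed and Zadik [7] proved an all-or-nothing transition of the mean-square error. Its window is narrowed in [8], and [9] studies maximum likelihood for very small $k$. Hou and Liu [10] treat almost exact and partial recovery, but not exact recovery, for general families of hidden weighted graphs.

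The method comes from channel coding. Taking a fractional power of a sum over codewords is Gallager's idea [11], and Arimoto [12] used it to prove a strong converse. Gallager's bound has been applied to sparse recovery, for instance in [13], [14]. Converses of Arimoto's type have been used in place of Fano's inequality in [10], [15], [16]. Theorem 2 is a Gaussian instance of Arimoto's bound, and it can also be obtained from those general results by evaluating a Rényi divergence and optimizing its order. Lemma 1 is a variant of the textbook argument for the expected maximum of Gaussians [17, Section 2.5]. What we add is the observation that this one lemma, with explicit exponents, proves both sides of the result of [1].

## II. Setting

Let $1\le d\le k\le p$. A *hyperedge* is a $d$-subset of $\{1,\dots,p\}$, and a *solution* is a $k$-subset. The planted solution $K$ is uniform among the $M=\binom pk$ solutions. For each hyperedge $h$ one observes
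$$
Y_h=\beta\,\mathbf 1_{\{h\subseteq K\}}+Z_h ,
$$
where $\beta\ge0$ and the $Z_h$ are standard Gaussians, independent of each other and of $K$. The *weight* of a solution $T$ is $S(T)=\sum_{h\subseteq T}Y_h$.

Write $\mathbb P_0$ for the law of $Y$ when $\beta=0$. Given $K=T$, the density of $Y$ with respect to $\mathbb P_0$ is
$$
L_T=e^{\beta S(T)-\mu^2/2},\qquad \mu:=\beta\sqrt{\tbinom kd}. \tag{1}
$$

**Definition 1** (Partial and exact recovery). An estimator $\hat K$ maps $Y$ to a solution. It achieves *$k'$-partial recovery* if $\mathbb P(|\hat K\cap K|\ge k')\to1$ as $p\to\infty$. The case $k'=k$ is *exact recovery*.

**Definition 2** (Maximum-likelihood estimator). The MLE $K_{\rm MLE}$ is the solution that maximizes $L_T$. By (1) we may take it to be the maximizer of $S(T)$, which is almost surely unique. We set $P_r^{(k')}=\mathbb P(|K_{\rm MLE}\cap K|\ge k')$ and $P_r=P_r^{(k)}$.

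The normalized snr $\gamma$ of [1] is defined by
$$
\mu=\gamma\sqrt{2k\log p}. \tag{2}
$$
In limits, $\gamma$ is fixed, while $d$, $k$ and $k'$ may vary with $p$. The *rate* of an integer sequence $q$ is
$$
\alpha_q=\lim_{p\to\infty}\frac{\log\max(q,1)}{\log p}.
$$
As in [1], the rates appearing in a statement are assumed to exist, and $\alpha_{k-k'}=0$ when $k'=k$. We use the standard estimates
$$
(n/j)^j\le\tbinom nj\le(en/j)^j,\qquad 1\le j\le n. \tag{3}
$$

## III. Information-Theoretic Bounds

Both the failure probability and the success probability of the MLE are controlled by an exponential moment of a Gaussian maximum. The following lemma bounds such moments.

**Lemma 1.** *Let $t>0$, and let $X_1,\dots,X_N$ be standard Gaussian variables with any joint law, where $1\le N\le e^{t^2/2}$. Then*
$$
\mathbb E\max_i e^{sX_i}\le e^{st}\qquad\text{for all }0\le s\le t .
$$

The proofs of the lemma and of Theorems 1 and 2 are in Appendix A.

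### A. Upper bound (partial or exact recovery)

**Theorem 1.** *For any $d$, any $k$ and any $k'\in\{1,\dots,k\}$, the MLE achieves $k'$-partial recovery whenever*
$$
\gamma>\sqrt{1-\alpha_{k-k'}}+\sqrt{\alpha_k-\alpha_{k-k'}} . \tag{4}
$$

Theorem 1 of [1] reaches the same conclusion for
$$
\gamma>\sqrt{1+\alpha_k-2\alpha_{k-k'}+\alpha_{k'}}+\sqrt{\alpha_k-\alpha_{k-k'}+\alpha_{k'}} .
$$
This condition implies (4) term by term, since $\alpha_k\ge\alpha_{k-k'}$ and $\alpha_{k'}\ge0$. For exact recovery, the bound drops from $\sqrt{1+2\alpha_k}+\sqrt{2\alpha_k}$ to $1+\sqrt{\alpha_k}$. For a fixed fraction $\lambda\in(0,1)$ of the nodes, it drops from $1+\sqrt{\alpha_k}$ to $\sqrt{1-\alpha_k}$.

The proof applies Lemma 1 to the solutions that meet $K$ in a given set, and then sums a geometric series.

### B. Lower bound (impossibility of recovery)

**Theorem 2.** *Let $\alpha_k<1$ and $\gamma<\sqrt{1-\alpha_k}$. For any $d$, every estimator satisfies $\mathbb P(\hat K=K)\to0$. In particular, $P_r\to0$.*

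This contains both lower bounds of [1], which assume $\alpha_k\in(0,1)$ and read as follows.

| Result in [1] | Range of $d$ | Range of $\gamma$ | Conclusion |
|---|---|---|---|
| Theorem 2 | $d\to\infty$, $d=o(\sqrt k)$ | $\gamma<\sqrt{1-\alpha_k}$ | $P_r\to0$ |
| Theorem 2 | other $d\to\infty$ | $\gamma<\sqrt{(1-\alpha_k)/e}$ | $P_r\to0$ |
| Theorem 3 | any $d$ | $\gamma<\sqrt{(1-\alpha_k)/2}$ | $\limsup P_r<1$ |

The proof bounds the success probability by $M^{-1}\mathbb E_0\max_T L_T$ and applies Lemma 1 to all $M$ solutions at once.

### C. Matching bounds (exact recovery)

The remaining gap for exact recovery comes from solutions that miss only a few planted nodes. Counting their hyperedges more precisely gives the following result, proved in Appendix B.

**Theorem 3.** *Let $\alpha_k\in(0,1)$, and let $d$ be fixed or tend to infinity. Set*
$$
\gamma_c=\max\Big\{\sqrt{1-\alpha_k},\ \frac{1+\sqrt{\alpha_k}}{\sqrt d}\Big\},
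$$
*where the second term is read as $0$ if $d\to\infty$. Then $P_r\to1$ for $\gamma>\gamma_c$, and $P_r\to0$ for $\gamma<\gamma_c$.*

For $d=2$ this agrees with [5, Corollary 4].

## IV. Discussion

The proofs of the three theorems in [1] use sixteen auxiliary lemmas, one of which is the theorem of Lopes. Appendix A keeps the union bound and the counting facts (3) and (7). Beyond these it uses the density (1), the Gaussian moment generating function, and the inequalities of Jensen and Markov.

The lower bound needs no family of weakly overlapping solutions, no correlation estimate and no information measure. The restrictions on $d$ in [1] served to make correlations vanish, so they disappear too, and two theorems become one.

In the upper bound, [1] places a cut-off between the planted weight and its competitors and estimates two tails separately. A single exponential moment replaces these steps. It decays geometrically in the number of missed nodes, so summing over that number costs nothing in the threshold.

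## Appendix A. Postponed proofs

*Proof of Lemma 1.* Bound the maximum by a sum, and apply Jensen's inequality to the concave function $x\mapsto x^{s/t}$:
$$
\mathbb E\max_i e^{sX_i}\le\mathbb E\Big[\Big(\sum_i e^{tX_i}\Big)^{s/t}\Big]\le\big(Ne^{t^2/2}\big)^{s/t}\le e^{st}. \qquad\blacksquare
$$

### A. Proof of the upper bound

*Proof of Theorem 1.* Condition on $K$. Let $J=|K\setminus K_{\rm MLE}|$ and $\ell=k-k'+1$, so that failure is the event $J\ge\ell$. The rate of $\ell$ is $\alpha_{k-k'}$, so (4) gives
$$
\Delta:=\gamma\sqrt{\log p}-\sqrt{\log(ek/\ell)}-\sqrt{\log(ep/\ell)}\ \longrightarrow\ \infty . \tag{5}
$$

Fix $j$ with $\ell\le j\le\min(k,p-k)$, since larger values of $J$ cannot occur. Put
$$
s=\sqrt{2j\log(ek/\ell)},\qquad t=\sqrt{2j\log(ep/\ell)} . \tag{6}
$$
Then $\sqrt{2j}\le s\le t$. By (3), there are $\binom kj\le e^{s^2/2}$ sets $F\subset K$ of size $k-j$, and for each of them there are $\binom{p-k}j\le e^{t^2/2}$ solutions $T$ with $T\cap K=F$.

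Fix such an $F$. The number of hyperedges that lie in a solution $T\supset F$ but not in $F$ is
$$
D_j=\tbinom kd-\tbinom{k-j}d\ \ge\ \tfrac jk\tbinom kd . \tag{7}
$$
The inequality holds because, when $d$ nodes of $T$ are drawn without replacement, the first already falls outside $F$ with probability $j/k$. Let $X_T$ be the sum of the noise $Z_h$ over these $D_j$ hyperedges, divided by $\sqrt{D_j}$. It is a standard Gaussian.

If $T\cap K=F$, none of these hyperedges lies in $K$. Hence the family $(X_T)_{T\cap K=F}$ is independent of $X_K$, and for each such $T$,
$$
S(T)-S(K)=\sqrt{D_j}\,\big(X_T-X_K-\beta\sqrt{D_j}\big).
$$
If $K_{\rm MLE}\cap K=F$, one of these differences is nonnegative. Markov's inequality, independence and Lemma 1 therefore give
$$
\mathbb P(K_{\rm MLE}\cap K=F)\le\mathbb E\max_{T\cap K=F}e^{s(X_T-X_K-\beta\sqrt{D_j})}\le e^{st}\,e^{s^2/2}\,e^{-s\beta\sqrt{D_j}} .
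$$
Summing over the at most $e^{s^2/2}$ sets $F$,
$$
\mathbb P(J=j)\le e^{-s(\beta\sqrt{D_j}-s-t)} . \tag{8}
$$

By (2) and (7), $\beta\sqrt{D_j}\ge\gamma\sqrt{2j\log p}$, so $\beta\sqrt{D_j}-s-t\ge\sqrt{2j}\,\Delta$. Since $s\ge\sqrt{2j}$, it follows from (5) that, for large $p$,
$$
1-P_r^{(k')}\le\sum_{j\ge1}e^{-2j\Delta}\longrightarrow0. \qquad\blacksquare
$$

### B. Proof of the lower bound

*Proof of Theorem 2.* Let $t=\sqrt{2\log M}$. By (2), (3) and $\gamma<\sqrt{1-\alpha_k}$,
$$
t-\mu\ge\sqrt{2k}\,\big(\sqrt{\log(p/k)}-\gamma\sqrt{\log p}\big)\longrightarrow\infty .
$$
Under $\mathbb P_0$, each $X_T:=S(T)/\sqrt{\binom kd}$ is a standard Gaussian, and $L_T=e^{\mu X_T-\mu^2/2}$ by (1). For large $p$, Lemma 1 applies with $s=\mu$ and gives
$$
\begin{aligned}
\mathbb P(\hat K=K)&=\frac1M\,\mathbb E_0\sum_T L_T\mathbf 1_{\{\hat K=T\}}\le\frac1M\,\mathbb E_0\max_T L_T\\
&\le e^{-t^2/2}\,e^{\mu t-\mu^2/2}=e^{-(t-\mu)^2/2}\longrightarrow0. \qquad\blacksquare
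\end{aligned}
$$

This completes the proof of Theorems 1–3 of [1].

## Appendix B. Proof of the matching bounds

*Proof of Theorem 3.* Condition on $K$, and define $J$ and $D_j$ as above.

*Recovery for $\gamma>\gamma_c$.* Take $k'=k-\lfloor k/\log p\rfloor$, so that $\alpha_{k-k'}=\alpha_k$. Since $\gamma>\sqrt{1-\alpha_k}$, Theorem 1 shows that $J\le k/\log p$ with probability tending to one.

Now let $1\le j\le k/\log p$. From
$$
\tbinom{k-j}d\Big/\tbinom kd\le(1-j/k)^d\le\frac1{1+dj/k}
$$
we obtain a sharper form of (7):
$$
D_j\ge g\,\tfrac jk\tbinom kd,\qquad g:=\Big(\frac1d+\frac1{\log p}\Big)^{-1}.
$$
Here $g\to d$ if $d$ is fixed, and $g\to\infty$ otherwise. As $\gamma>\gamma_c$,
$$
\Delta':=\gamma\sqrt{g\log p}-\sqrt{\log(ek)}-\sqrt{\log(ep)}\longrightarrow\infty .
$$
The derivation of (8) used no assumption on $\gamma$, so we may apply it with $\ell=1$ in (6). For large $p$ it gives $\mathbb P(J=j)\le e^{-2j\Delta'}$. Summing over $1\le j\le k/\log p$ shows that $P_r\to1$.

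*Failure for $\gamma<\gamma_c$.* By Theorem 2, we may assume that $d$ is fixed and $\gamma\sqrt d<1+\sqrt{\alpha_k}$. As in the matrix case [5], we exchange the weakest planted node for the best outside node. We use the classical fact that the maximum of $N$ independent standard Gaussians, divided by $\sqrt{2\log N}$, tends to $1$ in probability as $N\to\infty$.

Let $n=\binom{k-1}{d-1}$, so that $\beta\sqrt n=\gamma\sqrt{2d\log p}$. For $i\in K$, set
$$
U_i=n^{-1/2}\sum_{h:\ i\in h\subseteq K}Z_h .
$$
These variables are jointly Gaussian, with unit variance and common correlation $\rho=(d-1)/(k-1)\to0$. They therefore have the joint law of $\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_i$, with $G_0$ and the $G_i$ independent standard Gaussians. If $i^*$ minimizes $U_i$, it follows that
$$
U_{i^*}=-\big(\sqrt{\alpha_k}+o_{\mathbb P}(1)\big)\sqrt{2\log p}.
$$

For $v\notin K$, let $T_v=(K\setminus\{i^*\})\cup\{v\}$ and
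$$
V_v=n^{-1/2}\sum_{h:\ v\in h\subseteq T_v}Z_h .
$$
These sums use disjoint sets of hyperedges, and none of those hyperedges lies in $K$. Given the noise inside $K$, which determines $i^*$, the $V_v$ are thus $p-k$ independent standard Gaussians. Since $k=o(p)$, their maximum is $(1+o_{\mathbb P}(1))\sqrt{2\log p}$. Hence
$$
\begin{aligned}
\max_v S(T_v)-S(K)&=\sqrt n\,\big(\max_vV_v-U_{i^*}-\beta\sqrt n\big)\\
&=\sqrt{2n\log p}\,\big(1+\sqrt{\alpha_k}-\gamma\sqrt d+o_{\mathbb P}(1)\big).
\end{aligned}
$$
This is positive with probability tending to one, so $P_r\to0$. $\blacksquare$
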